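# WHERE LEAST ABSOLUTE DEVIATIONS LANDS IN TWO-COMPONENT MIXED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixed linear regression (MLR) draws each response from one of several linear models without revealing which. When two noiseless models are equally likely, the population least absolute deviations (LAD) loss is constant on the segment joining their coefficients. We ask which point of this segment the empirical LAD fit selects. For $n$ Gaussian covariates in dimension $d\ll n$, we answer with a finite-sample balance equation that covers inlier noise and adversarial response outliers. Without noise, the fit approaches the midpoint when $n\ll d^2$ and equals one of the two coefficients exactly when $n\gg d^2$. The probability of exact recovery is $2\Phi(-d\sqrt{\pi/(2n)})+o(1)$. Below this transition, a component is recovered once it leads by $\pi d/2$ observations, and $o(d)$ outliers can move the fit to either coefficient. With relative noise level $\sigma$, the fit approaches a coefficient for $d^2\ll n\ll\sigma^{-4}$ and then returns to the midpoint. We also determine the exact-recovery threshold for $n$ proportional to $d$, prove that no even convex loss improves on LAD, and extend the sufficient sample size to log-concave covariates.

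## 1 INTRODUCTION

Mixed linear regression describes a population whose subgroups follow different linear relationships. A simple approach is to fit one robust regression and treat the other subgroups as outliers (Zilber & Nadler, 2023). This appears to require a dominant subgroup. For two equally likely noiseless components, every point between the two coefficients minimizes the population LAD loss.

Anonymous (2027) turns this degeneracy into an initialization method. The SARP-P estimator of that paper computes an LAD anchor, which is proved to lie near the coefficient segment, and then finds the endpoints by a spectral step and a grid search. The analysis does not determine the position of the anchor along the segment. That position decides whether one linear program already returns a true coefficient or returns a compromise that fits neither subgroup.

A uniform law of large numbers cannot locate the anchor, because the limiting loss is flat. The answer depends on three lower-order effects. A random margin between the components, of order $\sqrt n$, pushes the fit toward an endpoint. Overfitting in the other $d-1$ coordinates pulls it toward the midpoint with strength of order $d$. Inlier noise repels it from both endpoints.

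In this paper, we compute all three effects with their constants and show that their balance determines the fit. In particular, noiseless LAD recovers a component exactly even when neither component dominates, and it begins to do so at $n\asymp d^2$.

### 1.1 Related Work

The question involves MLR recovery, error correction by absolute loss, and the asymptotics of medians.

**Recovery in mixed regression.** Spectral initialization with alternating minimization (Yi et al., 2014) and lifted convex programs (Chen et al., 2014) solve balanced mixtures with a nearly linear sample size. Our $d^2$ transition therefore describes single convex fits and is not a barrier for MLR itself. The closest result is Lemma C.4 of Anonymous (2027), which bounds the distance from the anchor to the segment. Its proof takes the square root of a uniform deviation and gives at best the order $(d/n)^{1/4}$. Zilber & Nadler (2023) observe that sequential robust regression nearly matches the sample size of an oracle that knows the labels. Their guarantee is at the population level and requires a majority above $2/3$.

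**Exact recovery by absolute loss.** With Gaussian covariates, LAD corrects any fraction below about $0.239$ of arbitrary response errors, and this constant is tight (Dwork et al., 2007; Karmalkar & Price, 2019). Treating one component as errors thus requires a majority above $0.761$. For proportional $n$ and $d$, Thrampoulidis et al. (2018) characterize the risk of convex M-estimators, and Bellec & Koriyama (2023) give the perfect-recovery threshold. Both assume errors independent of the covariates, whereas a second component produces errors that are linear in them. Our proportional threshold uses the same Gaussian comparison method. The balance equation concerns terms of order $o(n)$ in the loss and needs a different argument.

**Asymptotics of medians.** Pollard (1991), Knight (1998), and, in growing dimension, He & Shao (2000) expand the LAD loss around a unique population minimizer. We use their decomposition into a linear term and a convex remainder, but need it uniformly along a segment whose endpoints are singular. In one dimension, a sample quantile oscillates between the ends of a non-unique population quantile (Feldman & Tucker, 1966). The pull toward the midpoint has no counterpart there. It is a position-dependent version of the optimism of the training loss in Takeuchi (1976).

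### 1.2 Main Contributions

- We locate the LAD fit along and across the segment in Theorem 4.1. One event covers every choice of response outliers, and the dimension may be any sufficiently small fraction of $n$.
- We derive the limit law at $n\asymp d^2$, the non-monotone effect of sample size under noise, and the sharp margin and outlier count that move the fit to an endpoint (Corollaries 4.2 and 4.3).
- We give the proportional exact-recovery threshold for any number of components (Theorem 4.4). For two components, we prove that LAD is the best even convex loss (Proposition 4.5) and extend exact recovery at balance to log-concave designs (Theorem 4.6).

## 2 PROBLEM FORMULATION

We specify the model and introduce coordinates adapted to the segment. Let $d\ge2$ and $\beta_1^*\ne\beta_2^*\in\mathbb R^d$. Put
$$\Delta=\|\beta_1^*-\beta_2^*\|,\qquad m^*=\frac{\beta_1^*+\beta_2^*}2,\qquad u^*=\frac{\beta_1^*-\beta_2^*}\Delta,\qquad S=[\beta_1^*,\beta_2^*].$$
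For $i\in[n]$, draw $x_i\sim N(0,I_d)$, a label $z_i\in\{1,2\}$ with $\mathbb P(z_i=1)=p$, and an error $\xi_i$, all independently. The errors have a common law with $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^4\le B$, where $B\ge3$ is fixed. They need not be centered or symmetric. We observe $x_i$ and
$$y_i=x_i^\top\beta^*_{z_i}+\sigma\Delta\xi_i\qquad(i\notin O),\qquad |O|\le K.$$
An adversary who sees the whole sample chooses $O$ and the responses on $O$.

The anchor $b$ is any minimizer of $L(v)=\sum_i|y_i-x_i^\top v|$. Write
$$b=m^*+\Delta\Big(\frac s2u^*+w\Big),\qquad s\in\mathbb R,\quad w\perp u^*.\tag{1}$$
For $w=0$, the values $s=1,0,-1$ give $\beta_1^*,m^*,\beta_2^*$. LAD is equivariant under linear changes of the covariates, so the results hold for any invertible covariance in the corresponding norm.

Throughout, $Z\sim N(0,1)$ has density $\varphi$ and distribution function $\Phi$, and $c_{\rm G}=\mathbb E|Z|=\sqrt{2/\pi}$. The map $\operatorname{clip}$ is the projection onto $[-1,1]$.

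## 3 THE EMPIRICAL LOSS ALONG THE SEGMENT

We define the statistics that enter the balance equation. On the open segment, the noiseless residuals have constant signs
$$\omega_i=(3-2z_i)\operatorname{sign}(x_i^\top u^*).$$
Put $a_i=|x_i^\top u^*|$ and decompose the negative gradient of the noiseless loss as
$$\sum_i\omega_ix_i=Mu^*+W,\qquad M=\sum_{z_i=1}a_i-\sum_{z_i=2}a_i,\qquad Q=\frac{\|W\|^2}n.\tag{2}$$
The *margin* $M$ has mean $c_{\rm G}(2p-1)n$ and variance at most $n$. At $p=1/2$, it is exactly $N(0,n)$. The vector $W/\sqrt n$ is standard Gaussian on $u^{*\perp}$ and independent of $M$, so $Q\sim\chi^2_{d-1}$.

The outliers act through
$$\Gamma_K=2\max_{|I|\le K}\sum_{i\in I}a_i.$$
For $|s|<1$, define the restoring strength $H$ and the error scale $E$ by
$$H(s)=Q+\frac8\pi\,\frac{n\sigma^2}{(1-s^2)^2},\qquad E(s)=d+K+\frac{n\sigma^2}{(1-s^2)^2}.$$
The balance equation is $c_{\rm G}M=sH(s)$.

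## 4 LOCATION AND RECOVERY GUARANTEES

We state the finite-sample theorem and its consequences near balance. We then treat exact recovery for general proportions, losses, and designs.

**Theorem 4.1 (Location of the anchor).** *Fix $\eta\in(0,1)$. There is $c>0$, depending only on $\eta$ and $B$, with the following property. Suppose*
$$\max\{d/n,\ K/n,\ |p-1/2|,\ \sigma\}\le c.\tag{3}$$
*With probability at least $1-\eta$, for every choice of outliers and every minimizer (1), one of two alternatives holds.*

*(i) We have $|s|<1$ and*
$$|c_{\rm G}M-sH(s)|\le c_{\rm G}\Gamma_K+\eta E(s),\tag{4}$$
$$\Big\|w-\frac{1-s^2}{2c_{\rm G}n}W\Big\|\le\eta(1-s^2)\sqrt{E(s)/n}.\tag{5}$$

*(ii) We have $\sigma=0$, $b\in\{\beta_1^*,\beta_2^*\}$, and $s\,c_{\rm G}M\ge Q-c_{\rm G}\Gamma_K-\eta(d+K)$.*

Without noise or outliers, Theorem 4.1 places the fit near a random parabolic arc joining the two coefficients, at the parameter $\operatorname{clip}(c_{\rm G}M/Q)$. As $d/n\to0$ and $p\to1/2$, its distance from the segment is $(1+o_{\mathbb P}(1))\Delta(1-s^2)\sqrt{\pi Q/(8n)}$.

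**Corollary 4.2 (Balanced mixtures).** *Let $p=1/2$, $K=0$, $d/n\to0$, and $\sigma\to0$.*

*(i) If $\sigma=0$ and $d/\sqrt n\to\gamma\in[0,\infty]$, then*
$$s\Rightarrow\operatorname{clip}(c_{\rm G}Z/\gamma),\qquad\mathbb P\big(b\in\{\beta_1^*,\beta_2^*\}\big)\to2\Phi\big(-\gamma\sqrt{\pi/2}\big).$$
*At $\gamma=0$, the first limit means $\operatorname{sign}(Z)$.*

*(ii) If $n/d^2\to0$ or $n\sigma^4\to\infty$, then $\|b-m^*\|/\Delta\to0$ in probability.*

*(iii) If $\sigma>0$, $n/d^2\to\infty$, and $n\sigma^4\to0$, then*
$$\frac{\min_j\|b-\beta_j^*\|}{\Delta\sigma n^{1/4}}\Rightarrow\frac12\sqrt{\frac{c_{\rm G}}{|Z|}}.$$

When $0<\sigma\ll d^{-1/2}$, increasing $n$ moves the fit from the midpoint to a coefficient and back again. In the middle range, the error grows with the sample size like $n^{1/4}$.

**Corollary 4.3 (Margins and outliers that reach an endpoint).** *Let $\sigma=0$, $d/n\to0$, and $d/\sqrt n\to\infty$.*

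*(i) If $K=0$ and $(2p-1)n/d\to\mu\in[0,\infty)$, then $s\to\min\{1,2\mu/\pi\}$ in probability. Moreover, $\mathbb P(b=\beta_1^*)$ tends to one if $\mu>\pi/2$ and to zero if $\mu<\pi/2$.*

*(ii) If $p=1/2$ and $K\sqrt{\log(n/d)}/d\to k_0\in(0,\infty)$, then the supremum of $s$ over the adversary's choices tends in probability to $\min\{1,4k_0/\sqrt\pi\}$. If $k_0>\sqrt\pi/4$, then with probability tending to one the adversary can make either coefficient the unique minimizer.*

In this range LAD acts as a vote that requires a lead of $\pi d/2$ observations, whatever the sample size. An adversary can decide the vote with fewer outliers than there are parameters.

For proportional $n$ and $d$, define
$$\rho(\kappa)=\sqrt{\kappa\Big(\frac{2\varphi(\lambda)}\lambda-1+\kappa\Big)},\qquad\text{where }\mathbb P(|Z|\le\lambda)=\kappa\in(0,1).$$
Extend $\rho$ continuously by $\rho(0)=c_{\rm G}$ and $\rho=0$ on $[1,\infty)$. The next theorem allows any number of distinct coefficients $\beta_j^*$, with label probabilities $p_j$. Put
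$$u_j=\frac{\beta_j^*-\beta_1^*}{\|\beta_j^*-\beta_1^*\|},\qquad F_n=\Big\|\sum_{j\ge2}p_ju_j\Big\|.$$

**Theorem 4.4 (Proportional threshold).** *Let $\sigma=K=0$, $n\to\infty$, $d/n\to\alpha\in[0,\infty)$, $p_1\to p\in(0,1)$, and $F_n\to F$. If*
$$p\,\rho(\alpha/p)>\sqrt{2F^2/\pi+(1-p)\alpha},\tag{6}$$
*then $\beta_1^*$ is the unique LAD minimizer with probability tending to one. Under the reverse strict inequality, it is a minimizer with probability tending to zero.*

At $\alpha=0$, condition (6) is the strict vertex condition $F<p$ for a weighted geometric median (Kuhn, 1973). For two components, $F=1-p$.

Theorem 4.4 also gives an optimal sample size for two components with fixed minority proportion $1-p\le0.292$. Run LAD, then least squares on the observations with nonzero residual. If $n_2$ is the minority count, both coefficients are recovered with probability $\mathbb P(n_2\ge d)-o(1)$ (Appendix C.3). When $n_2<d$, even the true labels do not determine $\beta_2^*$.

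**Proposition 4.5 (Optimality of the absolute loss).** *Consider two components with $\sigma=K=0$ and any $n,d,p$. Among even convex functions $\ell:\mathbb R\to\mathbb R$, the absolute value maximizes the probability that $\beta_1^*$ is the unique minimizer of $\sum_i\ell(y_i-x_i^\top v)$.*

The $d^2$ transition and the lead $\pi d/2$ are therefore lower bounds for exact recovery by every such M-estimator.

**Theorem 4.6 (Log-concave covariates).** *Consider two components with $\sigma=K=0$ and $p\ge1/2$. Let the covariates have any centered log-concave density. For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, such that if*
$$n\ge C_\eta\min\{d^2,\ d/(2p-1)\},$$
*then with probability at least $1-\eta$ the LAD minimizer is unique and belongs to $\{\beta_1^*,\beta_2^*\}$.*

Corollaries 4.2 and 4.3 show that neither term in the minimum can be improved in order.

**Proof mechanism.** Set $\Delta=1$ and $q=1-s^2$. Near the open segment, the uncorrupted loss is approximately a constant plus
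$$-\frac{Ms}2-W^\top w+\frac{c_{\rm G}n(\|w\|^2+\sigma^2)}q.$$
Minimizing over $w$ gains $qQ/(4c_{\rm G})$. The gain is largest at the midpoint, where the fewest residuals are close to zero. Differentiating the result in $s$ gives the balance equation. Exact recovery requires an approximation error that is small relative to this gain as $q\to0$. We obtain it by homogeneity from one empirical process, controlled at all scales by relative deviation bounds for halfspaces. Appendix B gives the proof, and Appendix C proves the last three statements.

## 5 NUMERICAL VALUES

The numbers here evaluate the limiting formulas and are not simulations. At balance, the limiting probability of exact recovery is $0.21$ for $n=d^2$, $0.69$ for $n=10d^2$, and $0.90$ for $n=100d^2$. Table 1 covers unequal proportions.

**Table 1:** Samples per dimension for two noiseless components.

| Majority proportion $p$ | 0.6 | 0.7 | 0.8 | 0.9 |
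|---|---|---|---|---|
| LAD threshold for $\beta_1^*$, from (6) | 7.50 | 3.56 | 2.22 | 1.52 |
| Near-balance formula $\pi/(4p-2)$ | 7.85 | 3.93 | 2.62 | 1.96 |
| Known-label threshold for both coefficients | 2.50 | 3.33 | 5.00 | 10.00 |

## 6 CONCLUSION

The population LAD loss does not distinguish points of the coefficient segment, but the empirical loss selects one by an explicit rule. This rule gives exact recovery at balance once $n\gg d^2$, and it shows how small amounts of noise and contamination change the selection.

The location theorem requires small $d/n$, $K/n$, $|p-1/2|$, and $\sigma$. In the proportional regime we determine only exact recovery, and for non-Gaussian designs only a sufficient sample size. The corresponding location laws are left open.

## A AUXILIARY PROBABILITY RESULTS

We record three standard tools in the forms used below. The empirical measure is $\mathbb P_n$.

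**Lemma A.1 (Relative deviations).** *Take $n$ i.i.d. points in $\mathbb R^{d+1}\times\{1,2\}$ and put $\nu=(d/n)^{4/5}$. With probability tending to one as $d/n\to0$, uniformly in $d$ and in the law, every product $J$ of an affine halfspace and a single label satisfies*
$$|\mathbb P_n(J)-\mathbb P(J)|\le\sqrt{\nu\mathbb P(J)}+\nu.$$

*Proof.* Let $\mathsf S$ be the growth function of the class. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that
$$\mathbb P-\mathbb P_n\le\sqrt{\nu\mathbb P}\qquad\text{and}\qquad\mathbb P_n-\mathbb P\le\sqrt{\nu\mathbb P_n}$$
hold on the whole class, except with probability $8\mathsf S(2n)e^{-n\nu/4}$. The second gives $\sqrt{\mathbb P_n}\le\sqrt{\mathbb P}+\sqrt\nu$, so the two imply the claim. Halfspaces have VC dimension $d+2\le2d$, hence $\mathsf S(2n)\le2(en/d)^{2d}$. Finally, $n\nu=d(n/d)^{1/5}$. ∎

**Lemma A.2 (Subset sums).** *Put $\Lambda(k)=\sqrt{kd}+2k\sqrt{\log(2en/k)}$, which increases on $[0,n]$ from $\Lambda(0)=0$. With probability at least $1-1/n$,*
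$$\sum_{i\in I}|x_i^\top h|\le\Lambda(|I|)\|h\|\qquad\text{for all }I\subseteq[n],\ h\in\mathbb R^d.$$

*Proof.* For $|I|=k$, the supremum over unit $h$ is the largest norm of a signed sum $\sum_I\pm x_i$. Each such norm exceeds $\sqrt k(\sqrt d+t)$ with probability at most $e^{-t^2/2}$. There are at most $(2en/k)^k$ signed subsets. Taking $t^2=4k\log(2en/k)$ gives total failure probability at most $\sum_{k=1}^n(k/(2en))^k\le1/n$. ∎

**Lemma A.3 (Convex Gaussian min-max theorem).** *Let the matrix $G$ and the vectors $h,f$ have independent standard Gaussian entries. For $w,u$ in compact convex sets and a continuous convex–concave function $\psi$, put*
$$\mathrm{PO}=\min_w\max_u\{u^\top Gw+\psi(w,u)\},\qquad\mathrm{AO}=\min_w\max_u\{\|w\|h^\top u+\|u\|f^\top w+\psi(w,u)\}.$$
*For every $t$, we have $\mathbb P(\mathrm{PO}<t)\le2\mathbb P(\mathrm{AO}\le t)$ and $\mathbb P(\mathrm{PO}>t)\le2\mathbb P(\mathrm{AO}\ge t)$.*

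Lemma A.3 extends Gordon's comparison inequality. The two bounds are equations (16) and (21) of Thrampoulidis et al. (2014).

## B PROOF OF THEOREM 4.1

### B.1 Proof outline and an exact decomposition

We write the loss as a linear term plus a remainder and control the remainder on one event. We then minimize over $w$, estimate the slope of the resulting convex function of $s$, and examine the endpoints.

Rescale so that $\Delta=1$. Fix
$$A=10/\eta,\qquad\varepsilon=(\eta^2/4000)^2,\qquad r_0=\sqrt{\varepsilon/(2B)},\qquad N=d+K.$$
The constant $c$ in (3) is taken sufficiently small in terms of $\eta$ and $B$. In this appendix, $C$ also depends only on $\eta$ and $B$.

Let $\Pi$ project onto $u^{*\perp}$, and put
$$\zeta_i=\omega_i(\Pi x_i,-\xi_i)\in u^{*\perp}\times\mathbb R\cong\mathbb R^d.$$
Given $(a_i,z_i)$, the sign $\omega_i$ is fair and independent of $(\Pi x_i,\xi_i)$. Hence $\zeta_i$ is symmetric and independent of $(a_i,z_i)$. Expanding moments gives
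$$\mathbb E(\zeta_i^\top h)^2=\|h\|^2,\qquad\mathbb E(\zeta_i^\top h)^4\le B\|h\|^4.\tag{7}$$

Use the coordinates (1) for a general point. Put $t_1=(1-s)/2$, $t_2=(1+s)/2$, $q=1-s^2=4t_1t_2$, and $\tilde w=(w,\sigma)$. The uncorrupted residual multiplied by $\omega_i$ equals $t_{z_i}a_i-\zeta_i^\top\tilde w$. Since $|x|=x+2(-x)_+$, the uncorrupted loss satisfies, for $|s|<1$,
$$L^0(s,w)=L_*-\frac{Ms}2-W^\top w+\sum_{j=1}^2t_jR_j(\tilde w/t_j),\tag{8}$$
where
$$L_*=\sum_i\Big(\frac{a_i}2+\sigma\omega_i\xi_i\Big),\qquad R_j(h)=2\sum_{z_i=j}(\zeta_i^\top h-a_i)_+.$$
Let $W_j=\sum_{z_i=j}\omega_i\Pi x_i$.

### B.2 One event for the uncorrupted sample

**Lemma B.1 (Uniform estimates).** *Under (3), the following hold together with probability at least $1-\eta$.*

*(E1) $Q\le Ad$, $\ \max_j\|W_j\|^2\le And$, $\ |M|\le n|2p-1|+\sqrt{An}$, and $\sum_i\xi_i^4\le ABn$.*

*(E2) The conclusion of Lemma A.2 holds.*

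*(E3) $\sum_{z_i=j}|x_i^\top h|\ge n\|h\|/8$ for all $h$ and $j=1,2$.*

*(E4) For all $\|h\|\le r_0$ and $j=1,2$,*
$$\Big|R_j(h)-\frac{c_{\rm G}n}4\|h\|^2\Big|\le\varepsilon\big(n\|h\|^2+\sqrt{nd}\,\|h\|\big).$$

The error in (E4) has no constant term. This allows (8) to be used arbitrarily close to an endpoint.

*Proof.* By the Markov and Chebyshev inequalities, (E1) fails with probability at most $5/A=\eta/2$. For small $c$, Lemma A.2 and two applications of Lemma A.1, to $(x_i,z_i)$ and to $((a_i,\zeta_i),z_i)$, fail with total probability at most $\eta/2$. We work on the remaining event.

For unit $h$, the set $\{z=j,\ |x^\top h|\ge1\}$ is a union of two labeled halfspaces. Its probability is at least $0.317(1/2-c)$. For small $c$, its empirical measure exceeds $1/8$, which proves (E3).

For (E4), put $r=\|h\|>0$ and $\alpha=d/n$.

*Mean.* The function $\psi(y)=\mathbb E(y-a)_+=\int_0^y\mathbb P(|Z|\le t)\,dt$ satisfies $|\psi(y)-c_{\rm G}y^2/2|\le y^4/24$ for $y\ge0$. Symmetry of $\zeta$ gives $\mathbb ER_j(h)=n\mathbb P(z=j)\,\mathbb E\psi(|\zeta^\top h|)$. By (7),
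$$\Big|\mathbb ER_j(h)-\frac{c_{\rm G}nr^2}4\Big|\le n(cr^2+Br^4)\le(c+\varepsilon/2)nr^2.\tag{9}$$

*Small levels.* With $J_t=\{z=j,\ \zeta^\top h-a>t\}$, we have $R_j(h)=2n\int_0^\infty\mathbb P_n(J_t)\,dt$. The density of $a$ is at most one, so
$$\mathbb P(J_t)\le\mathbb E(\zeta^\top h-t)_+\le r\min\{1,B(r/t)^3\}.$$
Thus $\int_0^\infty\sqrt{\mathbb P(J_t)}\,dt\le Cr^{3/2}$. For $T=\nu^{-1/4}$, Lemma A.1 gives
$$\int_0^{Tr}|\mathbb P_n(J_t)-\mathbb P(J_t)|\,dt\le C\nu^{1/2}r^{3/2}+\nu^{3/4}r.$$

*Large levels.* The population integral over $t>Tr$ is at most $\mathbb E(\zeta^\top h-Tr)_+\le B\nu^{3/4}r$. By (7), $\mathbb P(\zeta^\top h>Tr)\le B\nu$. Lemma A.1 then shows that $I=\{i:\zeta_i^\top h>Tr\}$ has at most $C\nu n$ elements. Apply (E2) to the Gaussian coordinates of $\zeta_i$, and Hölder's inequality with (E1) to the last coordinate. The empirical integral over $t>Tr$ is at most
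$$\frac1n\sum_{i\in I}|\zeta_i^\top h|\le r\Big\{\frac{\Lambda(C\nu n)}n+(C\nu)^{3/4}(AB)^{1/4}\Big\}\le C\nu^{3/4}r.$$

Since $\nu=\alpha^{4/5}$ and $r^{1/2}\alpha^{1/4}\le r+\sqrt\alpha$, these bounds give
$$|R_j(h)-\mathbb ER_j(h)|\le Cn(\alpha^{2/5}r^{3/2}+\alpha^{3/5}r)\le C\alpha^{1/10}(nr^2+\sqrt{nd}\,r).$$
Together with (9), this proves (E4) for small $c$. ∎

The rest of the proof is deterministic on this event. Fix the outliers and put $G=L-L^0$. Then $|G(v)-G(v')|\le2\sum_{i\in O}|x_i^\top(v-v')|$. For small $c$,
$$4\Lambda(K)^2\le8Kd+32K^2\log(2en/K)\le\varepsilon^2nN.$$
Consequently $\Gamma_K\le\varepsilon\sqrt{nN}$ and
$$|G(v)-G(v')|\le\varepsilon\sqrt{nN}\,\|v-v'\|,\qquad|G(s,0)-G(s',0)|\le\frac{\Gamma_K}2|s-s'|.\tag{10}$$

### B.3 The profile and its slope

By (E3), $L$ is coercive. The profile $\mathcal P(s)=\min_wL(s,w)$ is therefore a finite convex function. For $|s|<1$, define
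$$w_s=\frac{qW}{2c_{\rm G}n},\qquad\Psi(s)=-\frac{Ms}2-\frac{qQ}{4c_{\rm G}}+\frac{c_{\rm G}n\sigma^2}q.$$
Since $4c_{\rm G}^2=8/\pi$, we have $2c_{\rm G}\Psi'(s)=sH(s)-c_{\rm G}M$.

**Lemma B.2 (Profile approximation).** *If $|s|<1$ and $\sigma\le r_0q/16$, then every minimizer $w$ of $L(s,\cdot)$ satisfies (5), and*
$$|\mathcal P(s)-L_*-G(s,0)-\Psi(s)|\le15A\varepsilon qE(s).$$

*Proof.* Write $E=E(s)$ and consider the ball
$$\mathcal B=\big\{w\perp u^*:\|w-w_s\|\le\varepsilon^{1/4}q\sqrt{E/n}\big\}.$$
By (E1), $\|w_s\|\le q\sqrt{Ad/n}$. For $w\in\mathcal B$ and small $c$, it follows that
$$\frac{n\|w\|^2}q\le2(A+1)qE,\qquad\|\tilde w\|\le q(\sqrt A+1)\sqrt{N/n}+2\sigma\le\frac{r_0q}4\le r_0t_j.$$
Thus (E4) applies to both remainders in (8). Use $1/t_1+1/t_2=4/q$, complete the square in $w$, and apply (10). This gives
$$L(s,w)=L_*+G(s,0)+\Psi(s)+\frac{c_{\rm G}n}q\|w-w_s\|^2+\mathrm{err}(w),$$
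where
$$|\mathrm{err}(w)|\le\varepsilon\Big(\frac{4n\|\tilde w\|^2}q+3\sqrt{nN}\,\|\tilde w\|\Big)\le6\varepsilon\Big(\frac{n\|w\|^2}q+qE\Big)\le15A\varepsilon qE.$$
On the boundary of $\mathcal B$, the quadratic term equals $c_{\rm G}\sqrt\varepsilon\,qE$, which exceeds $30A\varepsilon qE$. The loss is therefore larger on the boundary than at the center. By convexity, all minimizers lie in $\mathcal B$. Both claims follow, since $\varepsilon^{1/4}\le\eta$. ∎

**Lemma B.3 (Profile slope).** *If $|s|<1$ and $\sigma\le r_0q/32$, then every subgradient $g\in\partial\mathcal P(s)$ satisfies*
$$|2c_{\rm G}g-sH(s)+c_{\rm G}M|\le c_{\rm G}\Gamma_K+\eta E(s).\tag{11}$$

*Proof.* Put $\tau=\sqrt\varepsilon\,q/4$ and let $|s'-s|\le\tau$. Since $1-|s|\ge q/2$, we have $|s'|<1$. Moreover, $q'=1-s'^2$ lies in $[q/2,3q/2]$. Hence Lemma B.2 applies at $s'$, and
$$q'E(s')\le2qE(s),\qquad0\le\Psi''(s')\le Q+\frac{10n\sigma^2}{q'^3}\le\frac{(A+80)E(s)}q.$$
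By Lemma B.2 and (10), each of the two quotients $\{\mathcal P(s\pm\tau)-\mathcal P(s)\}/(\pm\tau)$ differs from $\Psi'(s)$ by at most
$$\frac{\Gamma_K}2+\frac{45A\varepsilon qE(s)}\tau+\frac{(A+80)E(s)\tau}{2q}\le\frac{\Gamma_K}2+200A\sqrt\varepsilon\,E(s)=\frac{\Gamma_K+\eta E(s)}2.$$
Every subgradient lies between the two quotients. Multiplying by $2c_{\rm G}$ proves (11). ∎

### B.4 Completion of the proof

**Positive noise.** Define $s_0>0$ by $1-s_0^2=32\sigma/r_0$. For small $c$, we have $s_0\ge1/2$, so
$$s_0H(s_0)-\eta E(s_0)\ge\Big(\frac4\pi-1\Big)\frac{nr_0^2}{1024}-N.$$
By (3), (E1), and the bound on $\Gamma_K$, we have $|M|+\Gamma_K+N\le C\sqrt c\,n$. For small $c$, (11) therefore makes every subgradient positive at $s_0$ and negative at $-s_0$. Every minimizer has $|s|<s_0$. Taking $g=0$ in (11) gives (4), and Lemma B.2 gives (5).

**Zero noise.** Both lemmas now apply on all of $(-1,1)$, so any minimizer with $|s|<1$ satisfies alternative (i).

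Consider a point $v$ with $s\ge1$. An uncorrupted label-two residual has absolute value at least $a_i-\omega_ix_i^\top w$ at $v$, and exactly $a_i$ at $\beta_1^*$. The label-one residuals contribute $\sum_{z_i=1}|x_i^\top(v-\beta_1^*)|$. By (E1), (E3), and (10),
$$L(v)-L(\beta_1^*)\ge\Big(\frac n8-\sqrt{And}-\varepsilon\sqrt{nN}\Big)\|v-\beta_1^*\|.$$
The factor in parentheses is positive for small $c$. A minimizer with $s\ge1$ must therefore equal $\beta_1^*$. In that case, all subgradients of $\mathcal P$ at $s'<1$ are nonpositive. Letting $s'\uparrow1$ in (11) gives $c_{\rm G}M\ge Q-c_{\rm G}\Gamma_K-\eta N$, which is alternative (ii). The case $s\le-1$ is symmetric. ∎

### B.5 Proofs of the corollaries

In both corollaries, the left side of (3) tends to zero. We may therefore apply Theorem 4.1 with $\eta\to0$ sufficiently slowly.

*Proof of Corollary 4.2.* Suppose $\sigma=K=0$. Either alternative of the theorem gives
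$$|s-\operatorname{clip}(c_{\rm G}M/Q)|\le\eta d/Q=o_{\mathbb P}(1).\tag{12}$$
If $c_{\rm G}|M|>Q+\eta d$, alternative (i) is impossible and $b$ is the endpoint with $s=\operatorname{sign}M$. If $c_{\rm G}|M|<Q-\eta d$, alternative (ii) is impossible. Part (i) follows from $M/\sqrt n\sim N(0,1)$ and $Q/\sqrt n\to\gamma$ in probability.

In part (ii), $|M|+|Q-d|=O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(d+n\sigma^2)$. Alternative (i) thus holds with probability tending to one. Since $H(s)\ge E(s)-|Q-d|$ and $E(s)\ge d+n\sigma^2$, inequality (4) gives $s\to0$. Inequality (5) gives $\|w\|\le\sqrt{Q/n}+\sqrt{d/n}+\sigma\to0$.

In part (iii), put $Y=n\sigma^2/q^2$. Inequality (4) reads
$$c_{\rm G}M=(4c_{\rm G}^2s+o(1))Y+o_{\mathbb P}(\sqrt n).$$
Since $\sqrt n/|M|=O_{\mathbb P}(1)$, we get $\sqrt n/Y=O_{\mathbb P}(1)$. Equivalently, $q^2=O_{\mathbb P}(\sigma^2\sqrt n)$, so $|s|\to1$. It follows that $4c_{\rm G}Y/\sqrt n\Rightarrow|Z|$, and hence
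$$\frac q{\sigma n^{1/4}}\Rightarrow2\sqrt{c_{\rm G}/|Z|}.$$
Now $E(s)=O_{\mathbb P}(\sqrt n)$, so (5) gives $\|w\|=o_{\mathbb P}(q)$. The distance to the nearer endpoint is therefore $(1-|s|)/2+o_{\mathbb P}(q)=(1/4+o_{\mathbb P}(1))q$. ∎

*Proof of Corollary 4.3.* In part (i), $c_{\rm G}M/d\to2\mu/\pi$ and $Q/d\to1$. Apply (12) and the two observations after it, which do not use $p=1/2$.

For part (ii), put $t=\sqrt{2\log(n/K)}\sim\sqrt{2\log(n/d)}$. Since $\mathbb E(a_i-t)_+\le K/n$,
$$\Gamma_K/2\le Kt+\sum_i(a_i-t)_+=(1+o_{\mathbb P}(1))Kt.$$
For fixed $\delta\in(0,1)$, the number of label-two observations with $a_i>(1-\delta)t$ is binomial, and its mean divided by $K$ tends to infinity. Let $O$ index the $K$ largest $a_i$ with label two. Both $c_{\rm G}\Gamma_K/d$ and $2c_{\rm G}\sum_Oa_i/d$ then tend to $4k_0/\sqrt\pi$. Since $M=o_{\mathbb P}(d)$ and $K=o(d)$, Theorem 4.1 gives the upper bound on $s$.

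To attain it, replace $y_i$ by $x_i^\top\beta_1^*$ on $O$. Then $G(s,0)=-s\sum_Oa_i$ on $[-1,1]$. Use this identity in place of the second bound of (10) in Lemma B.3. The conclusions of Theorem 4.1 then hold with $M+2\sum_Oa_i$ in place of $M$ and without $\Gamma_K$. The argument for part (i) finishes the proof, and exchanging labels gives the other endpoint. ∎

## C PROOFS OF THE EXACT-RECOVERY RESULTS

We reduce Gaussian exact recovery to a comparison of two scalar random variables and compute their limits. The last subsection replaces rotational invariance by a counting argument.

### C.1 Distance to a Gaussian subspace

Let $D_{m,d}=\min_w\|g+Gw\|_1$, where $g\in\mathbb R^m$ and $G\in\mathbb R^{m\times(d-1)}$ have independent standard Gaussian entries.

**Lemma C.1 (Limiting distance).** *If $m\to\infty$ and $d/m\to\kappa\in[0,\infty)$, then $D_{m,d}/m\to\rho(\kappa)$ in probability.*

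*Proof.* The variable $D_{m,d}$ lies in $[0,\|g\|_1]$ and does not increase when columns are added. By continuity of $\rho$, it suffices to treat $0<\kappa<1$.

Put $e_\lambda=\mathbb E(|Z|-\lambda)_+=2\varphi(\lambda)-\lambda(1-\kappa)$. Gaussian integration by parts gives
$$\mathbb E[Z\operatorname{clip}(Z/\lambda)]=\kappa/\lambda,\qquad\lambda^2\,\mathbb E\operatorname{clip}(Z/\lambda)^2=\kappa-\lambda e_\lambda.$$
Define $\theta_0\in(0,\pi/2)$ by $\cos^2\theta_0=\lambda e_\lambda/\kappa$. Then
$$\rho(\kappa)=\frac{\kappa\cos\theta_0}\lambda=\frac{e_\lambda}{\cos\theta_0}.\tag{13}$$

Apply Lemma A.3 conditionally on $g$, with $\psi(w,u)=g^\top u$, $\|w\|\le T$, and $\|u\|_\infty\le1$. Denote the two values by $\mathrm{PO}_T$ and $\mathrm{AO}_T$. Note that $\mathrm{PO}_T\downarrow D_{m,d}$ as $T\to\infty$.

Fix $\theta\in(\theta_0,\pi/2)$. Put $Y=g\cos\theta+h\sin\theta$ and $\bar u=\operatorname{clip}(Y/\lambda)$, coordinatewise. The law of large numbers gives
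$$\frac{g^\top\bar u}m\to\frac{\kappa\cos\theta}\lambda,\qquad\frac{h^\top\bar u}m\to\frac{\kappa\sin\theta}\lambda,\qquad\frac{\|\bar u\|}{\sqrt m}\to\frac{\sqrt\kappa\sin\theta_0}\lambda,\qquad\frac{\|f\|}{\sqrt m}\to\sqrt\kappa.$$
With probability tending to one, we therefore have
$$h^\top\bar u\ge\|f\|\|\bar u\|\qquad\text{and}\qquad\lambda\|\bar u\|\le\|f\|\sin\theta.$$

The first inequality gives $\mathrm{AO}_T\ge g^\top\bar u$ for every $T$. For the upper bound, take $T=\tan\theta$ and $w=-Tf/\|f\|$. Since $Y^\top u\le\|Y-\lambda\bar u\|_1+\lambda\|\bar u\|\|u\|$, the second inequality gives
$$\mathrm{AO}_T\le\frac1{\cos\theta}\max_u\{Y^\top u-\|f\|\|u\|\sin\theta\}\le\frac1{\cos\theta}\sum_i(|Y_i|-\lambda)_+.$$
Lemma A.3, with $T\to\infty$ in the lower bound, yields
$$\frac{\kappa\cos\theta}\lambda-o_{\mathbb P}(1)\le\frac{D_{m,d}}m\le\frac{e_\lambda}{\cos\theta}+o_{\mathbb P}(1).$$
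Let $\theta\downarrow\theta_0$ and use (13). ∎

### C.2 Proof of Theorem 4.4

Let $X_1$ contain the $n_1$ rows with label one. Put $V_i=\operatorname{sign}(x_i^\top u_{z_i})x_i$ if $z_i\ne1$, put $V_i=0$ otherwise, and let $V=\sum_iV_i$. The directional derivative of the loss is
$$L'(\beta_1^*;h)=\|X_1h\|_1-V^\top h.$$
With probability tending to one, $V\ne0$. Define
$$D=\min\{\|X_1h\|_1:V^\top h=\|V\|\}.$$
If $D<\|V\|$, some directional derivative is negative. If $D>\|V\|$ and $X_1$ has full column rank, the derivative is positive in every nonzero direction, so $\beta_1^*$ is the unique minimizer.

Given the labels and $V$, rotational invariance shows that $D$ has the law of $D_{n_1,d}$. In particular, $D>0$ almost surely forces $n_1\ge d$ and full column rank. By Lemma C.1, $D/n\to p\rho(\alpha/p)$.

Write $V_i=\bar V+U_i$, where $\bar V=\mathbb EV_i=c_{\rm G}\sum_{j\ge2}p_ju_j$ and $\operatorname{Cov}(U_i)\preceq I_d$. Then
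$$\|V\|^2=\sum_i\|V_i\|^2+n(n-1)c_{\rm G}^2F_n^2+2(n-1)\sum_i\bar V^\top U_i+\sum_{i\ne j}U_i^\top U_j.$$
Given the labels, the first term is $\chi^2_{(n-n_1)d}$. The last two terms are $O_{\mathbb P}(n^{3/2})$ and $O_{\mathbb P}(n\sqrt d)$ by their variances. Hence $\|V\|^2/n^2\to(1-p)\alpha+2F^2/\pi$. Comparing the two limits proves the theorem. ∎

### C.3 The known-label sample size

The function $\rho$ is nonincreasing, because $\kappa/\lambda$ and $e_\lambda$ both decrease in $\lambda$. For two components, put $r=(1-p)/p$. Condition (6) then holds for all $\alpha\le1-p$ provided $\rho(r)>r\sqrt{1+2/\pi}$. With $\mathbb P(|Z|\le\lambda)=r$, this inequality is
$$2\varphi(\lambda)/\lambda>1+2r/\pi.$$
At $\lambda=0.544$, we have $r=0.4135\ldots$, and the two sides are $1.264\ldots$ and $1.263\ldots$. The inequality persists for smaller $r$, which covers $1-p\le0.292$.

Pass to a subsequence on which $d/n\to\alpha\in[0,\infty]$. If $\alpha>1-p$, then $\mathbb P(n_2\ge d)\to0$. Otherwise LAD returns $\beta_1^*$ with probability tending to one. Its nonzero residuals then identify the label-two observations, which almost surely determine $\beta_2^*$ when $n_2\ge d$.

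### C.4 Proof of Proposition 4.5

Condition on the labels. If there is no label-two observation, uniqueness for any loss requires $n\ge d$, in which case LAD succeeds almost surely.

Otherwise, the numbers $\lambda_i=\ell'(\Delta a_i)\ge\ell'(0+)\ge0$ exist almost surely for $z_i=2$. The directional derivative at $\beta_1^*$ is
$$\ell'(0+)\|X_1h\|_1-V_\ell^\top h,\qquad V_\ell=\sum_{z_i=2}\lambda_i\omega_ix_i.$$

Suppose $\ell'(0+)=0$. Minimality requires $V_\ell=0$, and its component along $u^*$ forces every $\lambda_i=0$. Almost surely, all residuals then lie in the interior of an interval on which $\ell$ is constant. The minimizer is not unique.

Suppose $\ell'(0+)>0$, and rescale so that it equals one. Given the label-two values $a_i$, the variable $\|V_\ell\|^2$ has the law of
$$\Big(\sum_{z_i=2}\lambda_ia_i\Big)^2+\chi^2_{d-1}\sum_{z_i=2}\lambda_i^2.$$
Since $\lambda_i\ge1$, it stochastically dominates the LAD value $\|V\|^2$. As in Appendix C.2, the probability of minimality is at most $\mathbb P(D_{n_1,d}\ge\|V_\ell\|)$, where the two variables are independent. This is at most $\mathbb P(D_{n_1,d}\ge\|V\|)$. Since $\|V\|$ has no atoms, the last quantity is the success probability of LAD. ∎

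### C.5 Proof of Theorem 4.6

We count observations in thin wedges, as Bahmani & Romberg (2017) do for anchored phase retrieval. By equivariance, assume identity covariance. Every two-dimensional marginal is then isotropic and log-concave. Its density is at least a universal constant on the disc of radius $1/9$ (Lovász & Vempala, 2007, Theorem 5.14). One-dimensional marginals have universally bounded third moments. Below, $c,c_1,C,C_1$ are positive universal constants.

**A sufficient margin.** Put $\mu=2p-1$ and first assume $\mu\le1/2$. Let $\bar x_i=\operatorname{sign}(x_i^\top u^*)x_i$, $V=\sum_i\omega_ix_i$, and $M=V^\top u^*$. Then
$$L'(\beta_1^*;-h)=\sum_{z_i=1}|\bar x_i^\top h|-\sum_{z_i=2}\bar x_i^\top h=V^\top h+2\sum_{z_i=1}(-\bar x_i^\top h)_+.\tag{14}$$

Let the unit vector $h$ make an angle $\theta\in[0,\pi]$ with $u^*$. In a plane containing both vectors, $\{x^\top u^*>0,\ x^\top h<0\}$ is a wedge of angle $\theta$. Consider its points with radius in $[1/18,1/9]$ and angular distance in $[\theta/4,\theta/2]$ from its edge $x^\top h=0$. They show that
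$$\mathbb P(z=1,\ \bar x^\top h\le-c\theta)\ge c\theta.$$
Since $n\ge C_\eta d$, Lemma A.1 holds for $(\bar x_i,z_i)$ except with probability $\eta/3$. The empirical measure of this set is then at least $c\theta/2-2\nu$, simultaneously for all $h$. Using $V^\top h\ge M-\|V\|\theta$ and $n\nu^2\le d$, we obtain
$$L'(\beta_1^*;-h)\ge M-(\|V\|+4cn\nu)\theta+c^2n\theta^2\ge M-C_1\big(\|V\|^2/n+d\big).$$
The same bound holds at $\beta_2^*$ with $-M$ in place of $M$.

We have $\mathbb E\|V\|^2\le nd+\mu^2n^2$. Except with probability $\eta/3$, the subtracted term is therefore at most
$$t=C_2(d+\mu^2n),$$
where $C_2$ depends only on $\eta$. On these events, $M>t$ makes $\beta_1^*$ the unique minimizer, and $M<-t$ makes $\beta_2^*$ the unique minimizer.

**Size of the margin.** The density bound gives $\mathbb EM\ge c_1\mu n$, and $\operatorname{Var}M\le n$. Put $\mu_0=\min\{1/2,\ c_1/(4C_2)\}$. Choose $C_3$ large in terms of $\eta$, and then $C_\eta$ large in terms of $C_3$ and $\mu_0$.

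If $\mu\le\mu_0$ and $\mu n\ge C_3(d+\sqrt n)$, then $t\le c_1\mu n/2$. The Chebyshev inequality gives $\mathbb P(M\le t)\le\eta/3$.

If $\mu\le\mu_0$ and $\mu n<C_3(d+\sqrt n)$, then the sample-size assumption gives either $d\le\sqrt{n/C_\eta}$ or $(C_\eta-C_3)d<C_3\sqrt n$. In both cases $d/\sqrt n$ is as small as we wish, and $t\le C_2(d+4C_3^2)$. The summands of $M$ have variance at least $3/4$ and bounded third moments. The Berry–Esseen theorem gives
$$\mathbb P(|M|\le t)\le C(t+1)/\sqrt n\le\eta/3.$$

Finally, let $\mu>\mu_0$. Changing a label from two to one cannot decrease (14) in any direction. The probability that $\beta_1^*$ is the unique minimizer is thus nondecreasing in $p$. Since $n\ge C_\eta d$, the first case applies at $\mu_0$, and monotonicity completes the proof. ∎
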